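\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\st}[1]{\mathrm{st}_{T} (#1)}
\newcommand{\softO}[1]{\widetilde{O} \left( #1 \right)}

\begin{document}

\title{A Note on Tree Preconditioning without Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spielman and Woo~\cite{SW} proved that the conjugate gradient, run in exact
arithmetic and preconditioned by a spanning tree $T$, solves a linear system in
the Laplacian of a connected, positively weighted graph $G$ to accuracy
$\epsilon$ in $O(\st{G}^{1/3} \ln (1/\epsilon))$ iterations, where $\st{G}$ is
the total stretch. We give a short proof that uses neither eigenvalues nor
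polynomial approximation. Iteration $j$ removes at least a $1/s_{j}$ fraction
of a potential of Karimi and Vavasis, and Bessel's inequality shows that these
numbers satisfy $\sum_{j} s_{j}^{2} \leq \st{G}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Introductions to Laplacian linear systems and to the preconditioned conjugate
gradient (PCG) can be found in~\cite{Saad,SpielmanNotes,Vishnoi}.

Throughout, $G = (V,E,w)$ is a connected, undirected graph with $n \geq 2$
vertices, $m$ edges and positive weights, and $T = (V,F,w)$ is a spanning tree
of $G$ whose edges keep their weights. The Laplacian $L_{G}$ is the matrix of
the bilinear form
\[
  \ip{f}{g}_{G} \defeq f^{\top} L_{G} g
  = \sum_{(u,v) \in E} w(u,v) \, (f(u) - f(v)) \, (g(u) - g(v)).
\]
Summing over $F$ instead gives $L_{T}$ and $\ip{f}{g}_{T}$. Let $W$ be the
space of vectors in $\mathbb{R}^{V}$ whose entries sum to zero. By
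connectivity, $W$ is the range of both Laplacians, their pseudo-inverses
$L_{G}^{\dagger}$ and $L_{T}^{\dagger}$ invert them on $W$, and both forms are
inner products on $W$. Since $F \subseteq E$, the associated norms satisfy
\begin{equation}\label{eq:subgraph}
  \norm{f}_{T} \leq \norm{f}_{G}.
\end{equation}

For $e \in E$, write $P(e)$ for the set of edges on the path in $T$ between the
ends of $e$. Following Alon, Karp, Peleg and West~\cite{AKPW}, define the
\emph{stretch} of $e$ and of $G$ by
\[
  \st{e} \defeq \sum_{e' \in P(e)} \frac{w(e)}{w(e')}
  \qquad \text{and} \qquad
  \st{G} \defeq \sum_{e \in E} \st{e}.
\]
Abraham, Bartal and Neiman~\cite{ABN} showed how to find, in time $\softO{m}$,
a spanning tree with
$\st{G} = O(m \log n \log\log n \, (\log\log\log n)^{3})$.

A system in $L_{T}$ can be solved with $O(n)$ arithmetic operations by
eliminating leaves. So, an iteration of PCG with matrix $L_{G}$ and
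preconditioner $L_{T}$ costs $O(m)$ operations, and what remains is to count
the iterations.

\section{Preconditioning}\label{sec:precon}

We establish two statements. The first is all that we need to know about
stretch. The second is the main theorem of Spielman and
Woo~\cite[Theorem~2.3]{SW}, with explicit constants.

\begin{theorem}\label{thm:bessel}
If $z_{0}, \dotsc, z_{k-1} \in W$ are nonzero and pairwise orthogonal under
$\ip{\cdot}{\cdot}_{T}$, then
\[
  \sum_{j=0}^{k-1} \frac{\norm{z_{j}}_{G}^{2}}{\norm{z_{j}}_{T}^{2}}
  \leq \st{G},
\]
with equality when $k = n-1$.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $b \in W$ and $x = L_{G}^{\dagger} b$. Let $x_{0} = 0, x_{1}, x_{2}, \dotsc$
be the iterates of PCG, in exact arithmetic, for the system $L_{G} x = b$ with
preconditioner $L_{T}$. Then, for every $k \geq 1$,
\[
  \norm{x - x_{k}}_{G}^{2}
  \leq 2 \exp \left( - \sqrt{k^{3} / \st{G}} \right) \norm{x}_{G}^{2}.
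\]
In particular, for $0 < \epsilon < 1$, we have
$\norm{x - x_{k}}_{G} \leq \epsilon \norm{x}_{G}$ as soon as
\[
  k \geq \st{G}^{1/3} \left( \ln (2/\epsilon^{2}) \right)^{2/3}.
\]
\end{theorem}

For $\epsilon \leq 1/2$ we have
$1 \leq \ln (2/\epsilon^{2}) \leq 3 \ln (1/\epsilon)$, so
$O(\st{G}^{1/3} \ln (1/\epsilon))$ iterations suffice. With the trees
of~\cite{ABN}, the total number of operations is
$\softO{m^{4/3} \ln (1/\epsilon)}$.

Boman and Hendrickson~\cite{BH} had obtained the exponent $3/2 + o(1)$ from the
condition number. To reach $4/3$, Spielman and Woo compute the trace of
$L_{G} L_{T}^{\dagger}$ from effective resistances, split the eigenvalues at a
threshold, and invoke a theorem of Axelsson and Lindskog~\cite{AL}. That
theorem is proved by diagonalizing, reducing to a problem of polynomial
approximation, and multiplying a Chebyshev polynomial by one that vanishes at
the large eigenvalues. The later accounts that we know, such
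as~\cite{SpielmanNotes,Vishnoi}, take the same route. The proof below replaces
all of these steps by Bessel's inequality and two projections onto a line. Its
gain is simplicity: the power $2/3$ on the logarithm can also be extracted from
the argument of~\cite{SW}, by letting the threshold depend on $\epsilon$.

Analyses of the conjugate gradient that avoid polynomials are known for the
condition-number bound. They go back to Nemirovski and Yudin~\cite{NY}; see
also~\cite{DO,Chewi}. The closest to ours is that of Karimi and
Vavasis~\cite{KV16,KV17}, who show that the potential used below contracts by a
factor of $1 - 1/\sqrt{\kappa}$ in each step, where $\kappa$ is the condition
number. Lemma~\ref{lem:step} and its proof are adapted
from~\cite[Theorem~1]{KV17}, with a projection in place of their lemma on
intersecting balls. What we add is the observation that $\kappa$ may be
replaced by the Rayleigh quotient of the current preconditioned residual, and
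that these quotients have sum at most $\st{G}$ because the residuals are
orthogonal.

We begin with Theorem~\ref{thm:bessel}. When $k = n-1$ its left-hand side is
the trace of $L_{T}^{\dagger} L_{G}$, so it is a form of the trace
identity~\cite[Theorem~2.1]{SW}. We prove it directly from the definition of
stretch.

\begin{proof}[Proof of Theorem~\ref{thm:bessel}]
Scale the vectors so that $\norm{z_{j}}_{T} = 1$, and orient the edges of $T$
arbitrarily. Let $q_{j} \in \mathbb{R}^{F}$ have entry
$\sqrt{w(u,v)} \, (z_{j}(u) - z_{j}(v))$ at the tree edge $(u,v)$. Then
$q_{i}^{\top} q_{j} = \ip{z_{i}}{z_{j}}_{T}$, so the $q_{j}$ are orthonormal.

For $e = (u,v) \in E$, let $p_{e} \in \mathbb{R}^{F}$ have entry
$\pm \sqrt{w(e) / w(e')}$ at each $e' \in P(e)$ and be zero elsewhere. The sign
is positive if the path from $u$ to $v$ follows the orientation of $e'$. Then
$p_{e}^{\top} p_{e} = \st{e}$, and $p_{e}^{\top} q_{j}$ telescopes to
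$\sqrt{w(e)} \, (z_{j}(u) - z_{j}(v))$. By Bessel's inequality,
\[
  \sum_{j} \norm{z_{j}}_{G}^{2}
  = \sum_{e \in E} \sum_{j} (p_{e}^{\top} q_{j})^{2}
  \leq \sum_{e \in E} p_{e}^{\top} p_{e}
  = \st{G}.
\]
If $k = n-1$, the $q_{j}$ form a basis of $\mathbb{R}^{F}$ and equality holds.
\end{proof}

The only fact that we quote about PCG is the description of its iterates, due
to Hestenes and Stiefel~\cite{HS} (see~\cite[Chapters~6 and~9]{Saad}), applied
on the space $W$ where both Laplacians are positive definite. Set
$M = L_{T}^{\dagger} L_{G}$, so that $Mx = L_{T}^{\dagger} b$, and let
\[
  K_{0} = \{ 0 \},
  \qquad
  K_{j} = \mathrm{span} \{ Mx, M^{2} x, \dotsc, M^{j} x \}.
\]
Then \emph{$x_{j}$ is the point of $K_{j}$ closest to $x$ in the norm
$\norm{\cdot}_{G}$.} This is often taken as the definition of the method, and
the analysis by polynomials starts from it as well.

Let $z_{j} = M (x - x_{j})$ be the preconditioned residual. It lies in
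$K_{j+1}$, and since $L_{T} z_{j} = L_{G} (x - x_{j})$,
\begin{equation}\label{eq:swap}
  \ip{z_{j}}{f}_{T} = \ip{x - x_{j}}{f}_{G}
  \qquad \text{for all $f \in W$.}
\end{equation}
As $x_{j}$ is the $G$-orthogonal projection of $x$ onto $K_{j}$, it follows
that
\begin{equation}\label{eq:orth}
  \ip{z_{j}}{f}_{T} = 0
  \qquad \text{for all $f \in K_{j}$.}
\end{equation}

The potential measures the distance from $x$ to $K_{j}$ in both norms at once.
Let $y_{j}$ be the point of $K_{j}$ closest to $x$ in the norm
$\norm{\cdot}_{T}$, and set
\[
  \Phi_{j} \defeq \norm{x - x_{j}}_{G}^{2} + \norm{x - y_{j}}_{T}^{2}.
\]
The choice of $y_{j}$ and \eqref{eq:subgraph} give
$\norm{x - y_{j}}_{T} \leq \norm{x - x_{j}}_{T} \leq \norm{x - x_{j}}_{G}$, and
so
\begin{equation}\label{eq:sandwich}
  \norm{x - x_{j}}_{G}^{2} \leq \Phi_{j} \leq 2 \norm{x - x_{j}}_{G}^{2}.
\end{equation}

\begin{lemma}\label{lem:step}
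If $z_{j} \neq 0$ and $s_{j} = \norm{z_{j}}_{G} / \norm{z_{j}}_{T}$, then
$\Phi_{j+1} \leq (1 - 1/s_{j}) \, \Phi_{j}$.
\end{lemma}

\begin{proof}
In any inner product space, subtracting the best multiple of $z \neq 0$ from
$f$ lowers $\norm{f}^{2}$ by $\ip{f}{z}^{2} / \norm{z}^{2}$. The lines through
$x_{j}$ and $y_{j}$ in direction $z_{j}$ both lie in $K_{j+1}$, so
\[
  \Phi_{j} - \Phi_{j+1}
  \geq
  \frac{\ip{x - x_{j}}{z_{j}}_{G}^{2}}{\norm{z_{j}}_{G}^{2}}
  +
  \frac{\ip{x - y_{j}}{z_{j}}_{T}^{2}}{\norm{z_{j}}_{T}^{2}}.
\]
By \eqref{eq:swap}, the first inner product is $\norm{z_{j}}_{T}^{2}$. By
\eqref{eq:orth}, the second equals $\ip{x - x_{j}}{z_{j}}_{T}$, which by
\eqref{eq:swap} is $\norm{x - x_{j}}_{G}^{2}$. Applying
$\alpha^{2} + \beta^{2} \geq 2 \alpha \beta$ and then \eqref{eq:sandwich}, we
get
\[
  \Phi_{j} - \Phi_{j+1}
  \geq
  2 \cdot \frac{\norm{z_{j}}_{T}^{2}}{\norm{z_{j}}_{G}}
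    \cdot \frac{\norm{x - x_{j}}_{G}^{2}}{\norm{z_{j}}_{T}}
  = \frac{2 \norm{x - x_{j}}_{G}^{2}}{s_{j}}
  \geq \frac{\Phi_{j}}{s_{j}}.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $z_{j} = 0$ for some $j < k$, then $x = x_{j} \in K_{k}$ by \eqref{eq:swap},
and so $x_{k} = x$. Otherwise, $z_{0}, \dotsc, z_{k-1}$ are nonzero. They are
pairwise $T$-orthogonal by \eqref{eq:orth}, because $z_{i} \in K_{j}$ for
$i < j$. Theorem~\ref{thm:bessel} therefore gives
$\sum_{j<k} s_{j}^{2} \leq \st{G}$. The harmonic mean of the $s_{j}$ is at most
their quadratic mean, so
\[
  \sum_{j<k} \frac{1}{s_{j}}
  \geq \frac{k}{\sqrt{\st{G} / k}}
  = \sqrt{k^{3} / \st{G}}.
\]
By \eqref{eq:sandwich}, Lemma~\ref{lem:step} and the inequality
$1 - t \leq \exp(-t)$,
\[
  \norm{x - x_{k}}_{G}^{2}
  \leq \Phi_{k}
  \leq \exp \Big( - \sum_{j<k} \frac{1}{s_{j}} \Big) \Phi_{0}
  \leq 2 \exp \left( - \sqrt{k^{3} / \st{G}} \right) \norm{x}_{G}^{2}.
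\]
The right-hand side is at most $\epsilon^{2} \norm{x}_{G}^{2}$ when
$k^{3} \geq \st{G} \ln^{2} (2/\epsilon^{2})$.
\end{proof}

\end{document}
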